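# The Price of Non-linearity in Offline Clustering of Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline clustering of preference learning estimates a test user's preferences by pooling pairwise comparisons from users who appear similar. Liu et al. (2025) bound the resulting suboptimality by a noise term plus a bias term. Their bound grows like $1/\kappa$, where $\kappa$ is the smallest slope of the sigmoid, and they ask whether $1/\sqrt\kappa$ is possible. We show that it is, and that their estimator can do no better.

We then prove lower bounds for all learners and match them, up to logarithmic factors, with a convex program. Let $\Lambda$ be the smallest eigenvalue of the pooled Gramian. Suppose that all users lie within distance $\gamma$ of the test user, that each has at least $n$ comparisons, and that at most $N_W\le c\Lambda$ comparisons come from other clusters. Whenever it is below a constant, the minimax suboptimality in dimension $d$ is
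$$\sqrt{\frac{d}{\kappa\Lambda}}+\frac{N_W}{\Lambda}\min\Big\{e^{2\gamma}-1,\ \frac1{\sqrt{\kappa n}}+\frac1{\kappa n}\Big\}.$$
The unavoidable bias is therefore free of $\kappa$ for close users. For distant users it scales as $1/\sqrt\kappa$ with long logs and as $1/\kappa$ with short logs.

## 1 Introduction

Reward models are commonly trained on logged comparisons from many annotators. One annotator rarely supplies enough data for a personal model, so similar annotators are pooled. Pooling reduces noise, but it introduces bias when some of them have different preferences.

Liu et al. [1] quantify this tradeoff under the Bradley–Terry–Luce (BTL) model. Their algorithm, Off-C²PL, connects the test user to users certified to lie within a threshold $\gamma$, and fits one maximum likelihood estimate (MLE) to the pooled data. Their guarantee is proportional to $1/\kappa$, which is exponential in the reward range. For a single user, $1/\sqrt\kappa$ suffices [5, 6]. Remark 4 and the conclusion of [1] leave the multi-user case open.

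Heterogeneity gives $\kappa$ a second role. The likelihood weights a close comparison up to order $1/\kappa$ times more than a lopsided one. A few close comparisons from another cluster can therefore outweigh a long log from the right cluster. This suggests two questions: *(1) What is the true dependence on $\kappa$ of likelihood-based pooling? (2) How much of that dependence must every learner pay?*

**Table 1.** Summary of results, with $\rho=N_W/\Lambda$. Logarithmic factors are omitted and rates are truncated at one.

| Result | Learner | Condition | Noise | Bias |
|---|---|---|---|---|
| Previous [1], upper bound | MLE | none | $\frac1\kappa\sqrt{d/\Lambda}$ | $\frac{\gamma}{\kappa}\sqrt{d\rho}$ |
| Theorem 1, upper bound | MLE | none | $\sqrt{d/(\kappa\Lambda)}$ | $\gamma\sqrt{\rho/\kappa}$ |
| Theorem 2, lower bound | MLE | $\gamma,\rho\le1$ | | $\gamma\min\{\rho/\kappa,\sqrt{\rho/\kappa}\}$ |
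| Theorems 3 and 4, **minimax** | any | $\rho\le c$ | $\sqrt{d/(\kappa\Lambda)}$ | $\rho\min\{e^{2\gamma}-1,\frac1{\sqrt{\kappa n}}+\frac1{\kappa n}\}$ |
| Theorems 3 and 4, **minimax** | any | $\rho\ge1$ | $\sqrt{d/(\kappa\Lambda)}$ | $\gamma\sqrt\rho$ |

Our **contributions** are as follows.

**(i) Limits of Likelihood-based Aggregation.** We obtain the $1/\sqrt\kappa$ dependence in both the pure offline and the active-data augmented model, and remove a factor $\sqrt d$ from the bias. An example with three users shows that the remaining $1/\sqrt\kappa$ in the bias of Off-C²PL is real.

**(ii) A Minimax-optimal Algorithm.** We replace the log loss by a convex loss whose expected curvature is the same for close and lopsided comparisons. This reduces the bias by up to a further factor $1/\kappa$.

**(iii) Lower Bounds for All Learners.** We prove matching lower bounds. We also show that no learner combines the instance-dependent noise of the MLE with a $\kappa$-free bias.

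Section 2 reviews related works and Section 3 gives the setting. Sections 4 to 6 present the three contributions, and Section 7 concludes. All proofs are in the appendix.

## 2 Related Works

**Offline Clustering.** For linear rewards, Liu et al. [2] bound the bias by $\gamma\eta/\tilde\lambda_a$, where $\eta$ is the fraction of heterogeneous samples and $\tilde\lambda_a$ is an item regularity parameter. This corresponds to $\gamma\rho$ in our notation. Theorem 3 shows that for $\gamma\le1$ the same bias is attainable from pairwise feedback, with no factor of $\kappa$.

**Preference Learning from Pairwise Feedback.** The offline bound of Zhu et al. [3] scales as $1/\kappa$. Variance-sensitive analysis of the logistic model, developed by Faury et al. [4], gives $1/\sqrt\kappa$ for a single preference vector [5, 6]. Theorem 1 combines that method with a different treatment of the bias.

**Heterogeneous and Contaminated Data.** Our fusion penalty is due to Duan and Wang [7], whose guarantees depend on inverse curvature parameters. Recent work treats singular designs [8], contaminated tasks [9] and adaptation to unknown biases [10]. Qiao and Valiant [11] found the $\eta/\sqrt n$ law for learning a distribution from untrusted batches of size $n$. To our knowledge, none of these works determines the minimax dependence on $\kappa$.

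Our loss is a limiting member of the Beta family of proper losses [12]. Our main lower bound uses moment matching, in the manner of [13] and of the one-sided contamination bounds in [14].

## 3 Setting

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $\mathbf e_j$ for the standard basis. The letters $c,C$ denote positive absolute constants. The symbols $\tilde O$ and $\tilde\Theta$ hide polylogarithmic factors in $d$, $1/\kappa$, the inverse failure probability and the total number of samples.

### 3.1 Problem Formulation

We use the model of [1] with a general norm bound $B\ge4$. There are $U$ users with preference vectors $\theta_v\in\Theta=\{\vartheta\in\mathbb R^d:\|\vartheta\|\le B\}$. One of them is the test user, whose vector is $\theta$. User $v$ is *heterogeneous* if $\theta_v\ne\theta$.

A known feature map satisfies $\|\phi(x,a)\|\le1$. User $v$ holds $N_v$ samples. Sample $i$ has a fixed feature difference $z_i=\phi(x_i,a_i)-\phi(x_i,a_i')$. The labels are independent, with $\Pr[y_i=1]=\sigma(\theta_{v(i)}^\top z_i)$, where $v(i)$ owns the sample and $\sigma(u)=1/(1+e^{-u})$. Define
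$$\kappa=\sigma'(2B)=\frac1{2+e^{2B}+e^{-2B}},\qquad M=\sum_iz_iz_i^\top,\qquad H=\sum_i\sigma'(\theta_{v(i)}^\top z_i)z_iz_i^\top .$$

The suboptimality of a policy $\pi$ is
$$\mathrm{SubOpt}(\pi)=\mathbb E_x\big[\max_a\theta^\top\phi(x,a)-\theta^\top\phi(x,\pi(x))\big].$$
It never exceeds $2B\le\log(1/\kappa)$. For the policy that is greedy with respect to an estimate $\hat\theta$, it is at most $2\|\hat\theta-\theta\|$.

**Definition 1 (Instance Class).** Let $\Lambda\ge1$. An instance belongs to $\mathcal I(\Lambda,N_W,\gamma,n)$ if

- $M\succeq\Lambda I$;
- the heterogeneous users hold at most $N_W$ samples in total;
- $\|\theta_v-\theta\|\le\gamma$ and $N_v\ge n$ for every user $v$.

Throughout, we write
$$\rho=\frac{N_W}{\Lambda},\qquad G=e^{2\gamma}-1,\qquad s=\frac1{\sqrt{\kappa n}}+\frac1{\kappa n}.$$

**Remark 1 (Relation to Cluster Learning).** The minimum-eigenvalue bound in Theorem 1 of [1] is stated in terms of $\Lambda$, $N_W$ and $\gamma$. Our users are the neighbor set there, and $\gamma$ is the threshold written $\hat\gamma$ there. Taking $\gamma=2B$ covers an unscreened population.

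Our upper bounds treat the user set as fixed. They apply to a learned neighbor set when the graph is built from a separate part of the logs. Theorem 1, applied to one user at a time, supplies confidence radii for that step that scale as $1/\sqrt\kappa$.

## 4 Results for Likelihood-based Aggregation

We consider the estimator of [1], with regularization parameter one and restricted to $\Theta$:
$$\tilde\theta=\arg\min_{\vartheta\in\Theta}\ \tfrac12\|\vartheta\|^2-\sum_i\big[y_i\log\sigma(\vartheta^\top z_i)+(1-y_i)\log\sigma(-\vartheta^\top z_i)\big].$$
In the next theorem the samples may include $N\ge0$ adaptive queries to the test user. These count towards $H$, towards the total number of samples $S$, and towards $\tilde M=I/\kappa+\sum_iz_iz_i^\top$.

**Theorem 1.** Let $L=d\log(1+4BS)+\log(1/\delta)$. With probability at least $1-\delta$,
$$\kappa\|\tilde\theta-\theta\|_{\tilde M}^2\le\|\tilde\theta-\theta\|^2_{H+I}\le C\big(B^2L+B^3+B\gamma^2N_W\big).$$
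Suppose also that, as in [1], each active query maximizes $\|z\|_{\tilde M^{-1}}$ for the current $\tilde M$. Then the greedy policy satisfies
$$\mathrm{SubOpt}\le\tilde O\left(\frac{\sqrt d+\gamma\sqrt{N_W}}{\sqrt{\kappa\,(\lambda_{\min}(\tilde M)+N/d)}}\right).$$

This answers the question of [1], with $N=0$ giving the pure offline model. The next result shows that no further analysis can remove $\kappa$ from the bias of this estimator.

**Theorem 2.** Fix $B\ge4$ and $\gamma,\rho\in(0,1]$. For all large $\Lambda$ there is an instance in $\mathcal I(\Lambda,\rho\Lambda,\gamma,1)$, with three users and $d=3$, such that the following holds with probability tending to one as $\Lambda\to\infty$. Off-C²PL, with regularization parameter one and any fixed threshold above $\gamma$, pools all three users and incurs
$$\mathrm{SubOpt}\ge c\min\big\{1,\ \gamma\rho/\kappa,\ \gamma\sqrt{\rho/\kappa}\big\}.$$
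The same bound holds for the greedy policy of $\tilde\theta$.

Thus the bias in Theorem 1 is tight for $\kappa\le\rho\le1$. For example, take $\rho=1$ and $\gamma=\sqrt\kappa$. The users are exponentially close in $B$, and the test user's own log gives vanishing error. Pooling by maximum likelihood nevertheless has constant suboptimality.

## 5 Algorithm for Minimax-optimal Aggregation

### 5.1 Algorithm Design

**Loss Function.** We use
$$\ell(u,y)=(1-y)(e^u+u)+y(e^{-u}-u),$$
whose derivatives in $u$ are
$$\ell'(u,y)=\frac{\sigma(u)-y}{\sigma'(u)},\qquad \ell''(u,y)=(1-y)e^u+ye^{-u}.$$
The loss is convex. If $y$ has mean $\sigma(u)$, then $\mathbb E\ell'=0$ and $\mathbb E\ell''=1$ for every $u$. Close comparisons therefore receive no extra weight.

**Data Aggregation.** The new loss reacts strongly to an *upset*, in which the much worse action wins. To limit the effect of a user with too many upsets, we let each user deviate from the common estimate at a linear cost, following [7].

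> **Algorithm 1: Equal-curvature Aggregation**
>
> 1. **Input:** the logs and a penalty level $\tau\in(0,\infty]$.
> 2. For each user, set $L_v(\vartheta)=\sum_{i:v(i)=v}\ell(\vartheta^\top z_i,y_i)$.
> 3. Minimize $\sum_v\big[L_v(\vartheta_v)+\tau N_v\|\vartheta_v-\vartheta\|\big]$ over $\vartheta,\vartheta_1,\dots,\vartheta_U\in\Theta$. If $\tau=\infty$, require $\vartheta_v=\vartheta$ for all $v$.
> 4. **Output:** an optimal $\vartheta$, denoted $\hat\theta$, and its greedy policy.

### 5.2 Theoretical Results for Algorithm 1

**Theorem 3.** There are absolute constants $c,C,K$ with the following property. Let $t\ge1$ and $r_0=\sqrt{dt/(\kappa\Lambda)}$, and consider either of two settings.

- **(a)** $\rho\le c$ and $\tau=K(r_0+ts)$. Put $\Delta=r_0+\rho\min\{G,ts\}$.
- **(b)** $\rho$ is arbitrary and $\tau=\infty$. Put $\Delta=r_0+G\min\{\rho,\sqrt\rho\}$.

If $\Delta\le c$, then on every instance in $\mathcal I(\Lambda,N_W,\gamma,n)$ we have $\|\hat\theta-\theta\|\le C\Delta$ with probability at least $1-C(U+d)e^{-t}$.

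Since $\mathrm{SubOpt}\le2B$ always holds, we get $\mathrm{SubOpt}=\tilde O(\Delta)$ without the condition $\Delta\le c$. Neither choice of $\tau$ uses $\gamma$ or $N_W$.

**Remark 2 (Comparison with the MLE).** On the instances of Theorem 2, Algorithm 1 has bias $\tilde O(\gamma\rho)$. For $\rho\le\kappa$, the bias of the MLE is at least $c\gamma\rho/\kappa$.

## 6 Lower Bounds for Arbitrary Learners

In this section the learner may be randomized and computationally unbounded, and it is told all parameters of the class.

**Theorem 4.** Let $d\ge3$, $B\ge4$, $\Lambda\ge1$ and $\gamma>0$, and let $1\le n\le N_W$ be integers. For every learner there is an instance in $\mathcal I(\Lambda,N_W,\gamma,n)$ on which, with probability at least $1/4$,
$$\mathrm{SubOpt}\ge c\min\Big\{1,\ \sqrt{\frac d{\kappa\Lambda}}+\mathrm{Bias}\Big\},\qquad
\mathrm{Bias}=\begin{cases}\dfrac{\rho\min\{G,s\}}{\sqrt B\,\log^2(B\Lambda)},&\rho<1,\\[2mm] G\sqrt\rho,&\rho\ge1.\end{cases}$$
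The number of samples in the instance is polynomial in $d,B,\Lambda,N_W$.

Theorems 3 and 4 together give the main result.

**Corollary 1 (Minimax Rate).** Under the conditions of Theorem 4, the smallest suboptimality that can be guaranteed with probability $9/10$ is
$$\tilde\Theta\Big(\min\Big\{1,\sqrt{\tfrac d{\kappa\Lambda}}+\rho\min\{G,s\}\Big\}\Big)\ \text{ for }\rho\le c,\qquad
\tilde\Theta\Big(\min\Big\{1,\sqrt{\tfrac d{\kappa\Lambda}}+\gamma\sqrt\rho\Big\}\Big)\ \text{ for }\rho\ge1 .$$

For small $\rho$ there are three regimes. To interpret them, note that $n$ maximally lopsided comparisons contain about $\kappa n$ upsets.

- **Close users** ($G\le s$). The bias is $\rho(e^{2\gamma}-1)$. It is exponential in the distance between users and independent of the reward range.
- **Distant users with long logs** ($G>s$, $\kappa n\ge1$). A heterogeneous user can hide $\sqrt{\kappa n}$ extra upsets. The bias is $\rho/\sqrt{\kappa n}$.
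- **Distant users with short logs** ($G>s$, $\kappa n<1$). A heterogeneous user can hide one upset, which exceeds the expected count of an ordinary user. The bias is $\rho/(\kappa n)$.

The last regime is consistent with Theorem 1, because $\rho/\kappa\le\sqrt{\rho/\kappa}$ whenever either quantity is at most one.

Algorithm 1 has a cost. Its noise bound is governed by $\kappa\Lambda$, while that of the MLE is governed by $\lambda_{\min}(H)$, which can be much larger. The next theorem shows that this cost is necessary.

**Theorem 5.** Let $d=3$ and $A_1,A_2\ge1$. Suppose that on every instance of every class with $\gamma\le1$, a learner guarantees, with probability at least $3/4$,
$$\mathrm{SubOpt}\le\frac{A_1}{\sqrt{\lambda_{\min}(H)}}+A_2\,\gamma\sqrt\rho .$$
Then $A_1A_2\ge c/\sqrt\kappa$.

Up to logarithmic factors, the MLE attains $(A_1,A_2)=(1,\kappa^{-1/2})$ by Theorem 1. Algorithm 1 attains $(\kappa^{-1/2},1)$ by Theorem 3(b), applied with $\Lambda=\lambda_{\min}(M)\ge4\lambda_{\min}(H)$.

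**Remark 3 (Scope of the Lower Bounds).** Theorems 4 and 5 limit any guarantee expressed in the parameters above. Their neighbors have rank-one logs, so they do not exclude better rates under an added assumption that every user has good individual coverage. Theorem 2 concerns the complete Off-C²PL algorithm, including its connection rule.

## 7 Conclusion

The minimum-eigenvalue guarantees of [1] can be improved from $1/\kappa$ to $1/\sqrt\kappa$, and no further for their estimator. A different convex loss attains the minimax rate, whose bias scales as $\kappa^0$, $\kappa^{-1/2}$ or $\kappa^{-1}$ according to the distance between users and the length of their logs. We have not determined the exact logarithmic factors, or the transition inside the range $c<\rho<1$ when $G\gg s$.

# Appendix

## A Detailed Proofs

We repeatedly use that $\|z_i\|\le2$, and that $\log\sigma$, $\log(1-\sigma)$ and $\log\sigma'$ are 1-Lipschitz.

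### A.1 Proof of Theorem 1

Let $\xi=\tilde\theta-\theta$ and $w_i=z_i^\top\xi$. Let $u_i=\theta_{v(i)}^\top z_i$ be the true logit, and set $b_i=u_i-\theta^\top z_i$ and $\epsilon_i=y_i-\sigma(u_i)$. Then $\sum_ib_i^2\le4\gamma^2N_W$. Put $\zeta=1/(8(1+4B))$.

Write $\sigma(\tilde\theta^\top z_i)-\sigma(u_i)=\alpha_i(w_i-b_i)$, where $\alpha_i$ is the average of $\sigma'$ between the two logits. These logits differ by at most $4B$, so
$$\tfrac14\ge\alpha_i\ge\sigma'(u_i)\int_0^1e^{-4Bx}\,dx\ge\frac{\sigma'(u_i)}{1+4B}=8\zeta\sigma'(u_i).$$
Consequently,
$$\alpha_i(w_i-b_i)w_i\ge\tfrac12\alpha_i(w_i^2-b_i^2)\ge4\zeta\sigma'(u_i)w_i^2-\tfrac18b_i^2 .$$
Optimality of $\tilde\theta$ over $\Theta$ gives $\sum_i(\sigma(\tilde\theta^\top z_i)-y_i)w_i+\tilde\theta^\top\xi\le0$. Also, $\tilde\theta^\top\xi\ge\frac12\|\xi\|^2-\frac12B^2$. Hence
$$4\zeta\|\xi\|_H^2+\tfrac12\|\xi\|^2\le\sum_i\epsilon_iw_i+\tfrac12\gamma^2N_W+\tfrac12B^2.\tag{1}$$

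Fix $\xi'$ with $\|\xi'\|\le2B$. Then $|\zeta\epsilon_iz_i^\top\xi'|\le1$, and $\epsilon_i$ has conditional mean zero and variance $\sigma'(u_i)$. Since $e^x\le1+x+x^2$ on $[-1,1]$, conditioning on one sample at a time gives
$$\mathbb E\exp\Big(\zeta\sum_i\epsilon_iz_i^\top\xi'-\zeta^2\|\xi'\|_H^2\Big)\le1 .$$
Take a $1/S$-net of the ball of radius $2B$, of size at most $(1+4BS)^d$. With probability $1-\delta$, every net point satisfies $\sum_i\epsilon_iz_i^\top\xi'\le\zeta\|\xi'\|_H^2+L/\zeta$.

The net point nearest to $\xi$ has $\|\xi-\xi'\|_H\le1$ and $|\sum_i\epsilon_iz_i^\top(\xi-\xi')|\le2$. Thus $\sum_i\epsilon_iw_i\le2\zeta\|\xi\|_H^2+L/\zeta+3$. Substituting into (1) proves the first claim, since $H+I\succeq\kappa\tilde M$.

The greedy policy has $\mathrm{SubOpt}\le\|\xi\|_{\tilde M}\max_z\|z\|_{\tilde M^{-1}}$, where $z$ ranges over feature differences. The squared maximum is at most $4/\lambda_{\min}(\tilde M)$. The maximum does not increase during the active phase, and each query attains its current value. Since $I/\kappa\succeq4I$, Lemma 3 also bounds the final squared maximum by $(2d/N)\log(1+N/d)$ when $N\ge1$. The smaller of the two bounds gives the second claim. ∎

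### A.2 Common Construction for Theorems 2, 4 and 5

There are two contexts, and the action set is the unit ball. In the first context $\phi(x,a)=a$, so any $z$ with $\|z\|\le2$ can be logged. In the second, $\phi(x,a)$ is the projection of $a$ onto $\mathbf e_1^\perp$. Policies are evaluated in the second context.

Let $\theta_\perp$ be the projection of $\theta$ onto $\mathbf e_1^\perp$, and let $\hat a$ be the chosen action. Then $\mathrm{SubOpt}=\|\theta_\perp\|-\theta_\perp^\top\hat a$.

For $j\ge2$, define the lopsided comparison
$$q_j=2\big(\sqrt{1-1/B}\,\mathbf e_1+\mathbf e_j/\sqrt B\big).$$
Let $\mathrm{kl}(u,u')$ be the Kullback–Leibler divergence between labels with logits $u$ and $u'$. We use three facts.

**(F1)** If $\theta=(B-1)\mathbf e_1+\theta_\perp$ and $\|\theta_\perp\|\le1$, then $\theta\in\Theta$ and $q_j^\top\theta\in[2B-5,2B]$. On this interval, both $\sigma'$ and $1-\sigma$ lie in $[\kappa,C\kappa]$. Hence $\mathrm{kl}(u,u')\le C\kappa(u-u')^2$ there.

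**(F2)** For every $\xi$, we have $(q_j^\top\xi)^2\ge2\xi_j^2/B-4\xi_1^2$. This follows from $(a+b)^2\ge a^2/2-b^2$.

**(F3)** Suppose that $\theta_\perp=\pm x\mathbf e_2$ with a uniform sign, and that the two data distributions have total variation distance at most $\varepsilon$. Since $\mathrm{SubOpt}=x(1\mp\hat a_2)$, every learner has $\mathrm{SubOpt}\ge x$ with probability at least $(1-\varepsilon)/2$.

### A.3 Proof of Theorem 2

Put $\alpha=\min\{1,\sqrt{\kappa/\rho}\}$ and $x=c_1\min\{1,\gamma\rho\alpha/\kappa\}$, for a small constant $c_1\le1/2$. Then $\alpha x\le\gamma/2$. The three users are as follows.

- The test user has $\theta=(B-1)\mathbf e_1-(x/4)\mathbf e_2$. Its log contains $\lceil B\Lambda\rceil$ copies of $q_2$, $5\lceil B\Lambda\rceil$ copies of $\mathbf e_1$ and $\lceil\Lambda\rceil$ copies of $\mathbf e_3$.
- For each sign, one neighbor has vector $\theta\pm\gamma\mathbf e_3$. Its log contains $\lfloor\rho\Lambda/3\rfloor$ copies of $\alpha\mathbf e_2\pm\mathbf e_3$ and $\lfloor\sqrt\Lambda\rfloor$ copies of each basis vector.

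All three vectors lie in the interior of $\Theta$. By (F2), the instance belongs to the stated class for large $\Lambda$.

**Connection.** Every individual Gramian has smallest eigenvalue at least $\lfloor\sqrt\Lambda\rfloor$, so the confidence radii of [1] tend to zero. By Theorem 1, the individual estimates over $\Theta$ are consistent. With probability tending to one they are interior, and so equal the unconstrained estimates of [1]. Both neighbors are then connected to the test user.

**The pooled estimate.** Put $u=-\alpha x/4$. Up to an additive constant, the pooled objective at $\theta+\xi$, divided by $\Lambda$, converges in probability to
$$\Phi(\xi)=B\,\mathrm{kl}\big(q_2^\top\theta,q_2^\top(\theta+\xi)\big)+5B\,\mathrm{kl}(B-1,B-1+\xi_1)+\mathrm{kl}(0,\xi_3)+\frac\rho3\sum_\pm\mathrm{kl}(u+\gamma,\ u+\alpha\xi_2\pm\xi_3).$$
By convexity the convergence is locally uniform. The function $\Phi$ is strictly convex and coercive. Hence the estimation error converges to the minimizer of $\Phi$, with or without the constraint $\theta+\xi\in\Theta$. This minimizer has $\xi_3=0$, because $\Phi$ and the constraint are symmetric in $\xi_3$.

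Setting $\xi_3=0$ and minimizing over $\xi_1$ leaves a convex function of $y=\xi_2$:
$$\bar\Phi(y)=f(y)+\tfrac{2\rho}3\,\mathrm{kl}(u+\gamma,u+\alpha y).$$
Taking $\xi_1=0$ and using (F1) shows that $0\le f(y)\le C\kappa y^2$ on $[0,1]$. On $[x/2,x]$, the second term has derivative $\frac{2\rho\alpha}3(\sigma(u+\alpha y)-\sigma(u+\gamma))\le-c\rho\alpha\gamma$. For small $c_1$, therefore,
$$\bar\Phi(x)-\bar\Phi(x/2)\le C\kappa x^2-c\rho\alpha\gamma x/2<0 .$$
So the minimizer has $\xi_2>x/2$.

The limiting estimate thus has a positive second coordinate and a zero third coordinate. The pessimism penalty of [1] tends to zero uniformly over actions. Both the greedy and the pessimistic policy therefore choose $\hat a_2>0$ with probability tending to one. In that case $\mathrm{SubOpt}\ge x/4$. ∎

### A.4 Proof of Theorem 3

**Step 1: Moments.** Let $\ell_i'$ and $\ell_i''$ be the derivatives at $(\theta^\top z_i,y_i)$. Both are at most $1/\kappa$ in absolute value. For a homogeneous sample, direct computation gives
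$$\mathbb E\ell_i'=0,\qquad\mathbb E|\ell_i'|=2,\qquad\mathbb E(\ell_i')^2\le1/\kappa,\qquad\mathbb E\ell_i''=1 .$$
For a heterogeneous sample, the true logit is within $2\gamma$ of $\theta^\top z_i$. Hence $|\mathbb E\ell_i'|\le\int_0^{2\gamma}e^x\,dx=G$. Each label probability changes by a factor of at most $1+G$ in either direction, and so do the other three expectations.

**Step 2: Concentration.** Put $\bar s=r_0+ts$ in (a) and $\bar s=\infty$ in (b). We distinguish two cases.

- *Case I:* $G\le\min\{1,\bar s\}$. We call every user *regular*.
- *Case II:* $G>\min\{1,\bar s\}$. We call only the homogeneous users regular.

In Case II we have $\rho\le1/8$. In (a) this is assumed, and in (b) it follows from $G>1$ and $\Delta\le c$. The regular samples then have Gramian at least $M-4N_WI\succeq M/2$.

In both cases, therefore, $\hat H=\sum_{\rm reg}\ell_i''z_iz_i^\top$ satisfies $\mathbb E\hat H\succeq M/2$. Moreover, regular samples have $\mathbb E(\ell_i')^2\le2/\kappa$ and $\mathbb E\ell_i''\le2$.

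With probability at least $1-C(U+d)e^{-t}$, the following hold simultaneously:
$$\hat H\succeq M/4,\qquad\Big\|\sum_{\rm reg}(\ell_i'-\mathbb E\ell_i')z_i\Big\|_{M^{-1}}\le C\sqrt\Lambda\,r_0,\tag{2}$$
$$\Big\|\sum_{v(i)=v}(\ell_i'-\mathbb E\ell_i')z_i\Big\|\le CN_vts,\qquad\sum_{v(i)=v}\ell_i''\le CN_v(1+ts)\quad\text{for each regular }v,\tag{3}$$
$$\sum_{\rm irreg}|\ell_i'|\le C\big((1+G)N_W+t/\kappa\big).\tag{4}$$

The first part of (2) is Lemma 2, applied after conjugating by $M^{-1/2}$. The summands then have norm at most $4/(\kappa\Lambda)$, and $\kappa\Lambda=dt/r_0^2\ge64t$. The second part is Lemma 1 with $V=2d/\kappa$ and $a=4/(\kappa\sqrt\Lambda)$. The first part of (3) is Lemma 1 with $V=8N_v/\kappa$ and $a=4/\kappa$, together with $N_v\ge n$. The remaining two bounds use the scalar part of Lemma 1.

**Step 3: The penalty.** For finite $\tau$, define
$$F_v(\vartheta)=\min_{\vartheta'\in\Theta}\big[L_v(\vartheta')+\tau N_v\|\vartheta'-\vartheta\|\big].$$
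For $\tau=\infty$, put $F_v=L_v$. Then $\hat\theta$ minimizes $F=\sum_vF_v$ over $\Theta$.

Each $F_v$ is convex, and it is $\tau N_v$-Lipschitz when $\tau$ is finite. Suppose that $\vartheta\in\Theta$ and that $g=\nabla L_v(\vartheta)$ has norm at most $\tau N_v$. For all $\vartheta',\vartheta''$,
$$L_v(\vartheta')+\tau N_v\|\vartheta'-\vartheta''\|\ge L_v(\vartheta)+g^\top(\vartheta''-\vartheta).$$
So $F_v(\vartheta)=L_v(\vartheta)$, and $g$ is a subgradient of $F_v$ at $\vartheta$. Together with the Lipschitz bound, this shows that every $F_v$ has a subgradient $g_v$ at $\theta$ with
$$\|g_v\|\le\min\{\tau N_v,\|\nabla L_v(\theta)\|\}.\tag{5}$$

Now let $\|\vartheta-\theta\|\le r\le1/2$. Logits move by at most one, so each $\ell''$ changes by a factor of at most $e$. In setting (a), Step 1 and (3) give, for every regular user,
$$\|\nabla L_v(\vartheta)\|\le C_2N_v(\bar s+r).\tag{6}$$
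Here we used $G\le\bar s$ in Case I. The constant $C_2\ge1$ does not depend on $K$.

**Step 4: Localization.** Put $b=K\rho\min\{G,\bar s\}$ in (a) and $b=G\min\{\rho,\sqrt\rho\}$ in (b), where $K\ge1$ is chosen below. Let
$$g=\sum_{\rm reg}\nabla L_v(\theta)+\sum_{\rm irreg}g_v .$$
We claim that for every $\xi$,
$$|g^\top\xi|\le C\sqrt\Lambda\,(r_0+b)\|\xi\|_M,\tag{7}$$
with $C$ independent of $K$. The centered regular part is covered by (2). For the rest we use $\|\xi\|\le\|\xi\|_M/\sqrt\Lambda$.

- In Case I, the mean contributes at most $G\min\{2N_W\|\xi\|,\sqrt{N_W}\|\xi\|_M\}$.
- In Case II with $G>\bar s$, the regular mean is zero, and (5) gives $\sum_{\rm irreg}\|g_v\|\le K\bar sN_W=\Lambda b$.
- In Case II with $1<G\le\bar s$, the regular mean is zero, and (4) and (5) give $\sum_{\rm irreg}\|g_v\|\le C\Lambda(\rho G+r_0^2)$.

This proves (7).

Take $\theta+\xi\in\Theta$ with $\|\xi\|=r\le1/2$. Suppose that $F_v=L_v$ at both $\theta$ and $\theta+\xi$ for all regular users. Then (2) and (7) give
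$$F(\theta+\xi)-F(\theta)\ge\frac1{8e}\|\xi\|_M^2-C\sqrt\Lambda\,(r_0+b)\|\xi\|_M .$$
Since $\|\xi\|_M\ge\sqrt\Lambda\,r$, the right side is positive for $r=C_1(r_0+b)$, with $C_1$ independent of $K$.

It remains to check the supposition for this $r$. In (b) it is automatic. In (a), choose $K=C_2(1+2C_1)$ and $c\le1/K$. Then $b\le\bar s$ and $r\le2C_1\bar s$. So the bound in (6) is at most $\tau N_v$, and Step 3 applies.

In both settings $r\le C\Delta$, which is at most $1/2$ for small $c$. By convexity, every minimizer of $F$ over $\Theta$ lies within distance $r$ of $\theta$. ∎

### A.5 Proof of Theorem 4

It suffices to bound the noise and bias terms separately, since the larger is at least half their sum.

**Part 1: Noise.** There is only the test user, with
$$\theta=(B-1)\mathbf e_1+\frac{x}{\sqrt{d-1}}\sum_{j\ge2}\omega_j\mathbf e_j,\qquad x=c_1\min\Big\{1,\sqrt{\frac d{\kappa\Lambda}}\Big\},$$
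where the $\omega_j$ are independent uniform signs. Its log contains $\lceil B\Lambda\rceil$ copies of each $q_j$ and $n+5d\lceil B\Lambda\rceil$ copies of $\mathbf e_1$. By (F2), $M\succeq\Lambda I$.

The sign $\omega_j$ affects only the labels of $q_j$. By (F1), flipping it changes their distribution by at most $C\kappa\Lambda x^2/d$ in KL divergence. For small $c_1$, Pinsker's inequality gives $\mathbb E\,|\mathbb E[\omega_j\mid\text{data}]|\le1/100$.

Let $X=\sum_{j\ge2}\omega_j\hat a_j/\sqrt{d-1}$. By Cauchy–Schwarz, $\mathbb EX\le1/10$. Since $X\ge-1$, we have $\Pr[X>1/2]\le1.1/1.5<3/4$. Thus $\mathrm{SubOpt}=x(1-X)\ge x/2$ with probability at least $1/4$.

**Part 2: Bias when $\rho<1$.** Here $n\le N_W<\Lambda$. For a small constant $c_2\le1/2$, put
$$m=\Big\lceil\frac{B\Lambda}n\Big\rceil,\qquad k=\lceil\log_2(10m)\rceil,\qquad h=c_2\min\{G,s\},\qquad x=\min\Big\{\frac12,\frac{\rho h}{160k^2\sqrt B}\Big\}.$$

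*Logs.* There are $m$ neighbors, each holding $n$ copies of $q_2$. The test user holds $5mn$ copies of each $\mathbf e_j$ with $j\ne2$. We have $B\Lambda\le mn\le2B\Lambda$, and (F2) gives $M\succeq\Lambda I$.

The two hypotheses are $\theta^\pm=(B-1)\mathbf e_1\pm x\mathbf e_2$. The test user's labels have the same distribution under both.

*Upset probabilities.* Let $p_\pm=1-\sigma(q_2^\top\theta^\pm)$, $D=p_+h$ and $J=[p_+,p_++D]$. By (F1), $p_+\le\min\{C\kappa,\sigma(-3)\}$. Since $s\le2/\kappa$, we have $J\subset(0,1/2]$ for small $c_2$. The two logits $q_2^\top\theta^\pm$ differ by $4x/\sqrt B\le1$, so
$$0<p_--p_+\le\frac{8xp_+}{\sqrt B}\le\frac{\rho D}{20k^2B}.\tag{8}$$
In particular $p_-\in J$.

Under either hypothesis, each $p\in J$ is the upset probability of a unique vector $\theta^\pm+yq_2/2$. We check that this vector is admissible.

- The odds ratio between the endpoints of $J$ is $1+h/(1-p_+-D)\le1+2h\le e^{2\gamma}$. The logit moves by $2y$, so $|y|\le\gamma$.
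- If $y\le0$, the component along $q_2$ decreases and stays nonnegative, so the norm does not increase.
- If $y>0$, the hypothesis is $\theta^-$ and $y\le2x/\sqrt B\le x$. The norm is then at most $B-1+2x\le B$.

*Moment matching.* Apply Lemma 4 with (8). It gives finitely supported nonnegative measures $\nu_+,\nu_-$ on $J$, of common mass $\beta\le\rho/(20B)$, such that
$$\mu_\pm=\frac{\delta_{p_\pm}+\nu_\pm}{1+\beta}$$
have the same first $k$ moments.

Under $\theta^\pm$, draw the neighbors' upset probabilities independently from $\mu_\pm$. Each neighbor is heterogeneous with probability at most $\beta$. The expected number of heterogeneous samples is at most $\beta mn\le N_W/10$. By Markov's inequality, the instance lies in the class with probability at least $9/10$.

*Indistinguishability.* Consider one neighbor, with upset indicators $o_1,\dots,o_n$. Take independent Bernoulli$(p_+)$ indicators as the reference distribution, and put
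$$\chi_i=\frac{o_i-p_+}{p_+(1-p_+)}.$$
Then $\mathbb E\chi_i=0$, $\mathbb E|\chi_i|=2$ and $\mathbb E\chi_i^2\le1/\kappa$. The likelihood ratio at upset probability $p$ is
$$\prod_{i=1}^n\big(1+(p-p_+)\chi_i\big)=\sum_{j=0}^n(p-p_+)^jE_j,\qquad E_j=\sum_{|T|=j}\prod_{i\in T}\chi_i .$$
The triangle inequality gives $\mathbb E|E_j|\le(2n)^j$. Orthogonality of the products gives $\mathbb EE_j^2\le(n/\kappa)^j$. Hence $\mathbb E|E_j|\le Q^j$, where $Q=\min\{2n,\sqrt{n/\kappa}\}$. For small $c_2$,
$$DQ\le Cc_2\big(\sqrt{\kappa/n}+1/n\big)Q\le3Cc_2\le\tfrac12 .$$

When the likelihood ratio is integrated against $\mu_+-\mu_-$, the terms with $j\le k$ vanish. The two distributions of one neighbor's labels therefore have total variation distance at most $\sum_{j>k}(DQ)^j\le2^{-k}$. For the full data the distance is at most $m2^{-k}\le1/10$.

By (F3), $\mathrm{SubOpt}\ge x$ with probability at least $9/20$. Removing the instances outside the class leaves probability at least $7/20$. Some instance in the class therefore has $\Pr[\mathrm{SubOpt}\ge x]\ge1/4$. Since $k\le C\log(B\Lambda)$, this is the stated bound.

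**Part 3: Bias when $\rho\ge1$.** Put $\alpha=\sqrt{2/\rho}$ and $x=\min\{1,\gamma/\alpha\}$. One neighbor holds $N_W$ copies of $z=\alpha\mathbf e_2+\mathbf e_3$. The test user holds $2N_W$ copies of each $\mathbf e_j$ with $j\ne2$. Since $(z^\top\xi)^2\ge\alpha^2\xi_2^2/2-\xi_3^2$, we have $M\succeq\Lambda I$.

Let $\theta^\pm=\pm x\mathbf e_2$, and give the neighbor the vector $\theta^\pm\mp\alpha x\mathbf e_3$. Both instances lie in the class, and every label is a fair coin under both. By (F3), $\mathrm{SubOpt}\ge x$ with probability at least $1/2$ on one of them. Finally, $x\ge c\min\{1,G\sqrt\rho\}$, because $\rho\ge1$ and $G\le7\gamma$ for $\gamma\le1$. ∎

### A.6 Proof of Theorem 5

Put $\Lambda=1/\kappa$ and $m=\lceil20A_1^2/x^2\rceil$, for a small absolute constant $x\le1/2$. Let $\theta^\pm=(B-1)\mathbf e_1\pm x\mathbf e_2$.

- The test user has vector $\theta^\pm$. It holds $\lceil B\Lambda\rceil$ copies of $q_2$, and $5\lceil B\Lambda\rceil+\lceil m/\kappa\rceil$ copies of each of $\mathbf e_1$ and $\mathbf e_3$.
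- One neighbor has vector $\theta^+$ under both hypotheses. It holds $m$ copies of $\mathbf e_2$.

By (F2), both instances lie in $\mathcal I(\Lambda,m,2x,1)$. Both have $H\succeq(m/5)I$, because $\sigma'(x)\ge1/5$. The first term of the assumed guarantee is thus at most $x/2$.

Only the labels of $q_2$ differ between the instances. By (F1), the KL divergence is at most $C\kappa\Lambda x^2=Cx^2$. For small $x$, the total variation distance is at most $1/4$.

By (F3), on one of the instances $\mathrm{SubOpt}\ge x$ with probability at least $3/8$. The guarantee fails with probability at most $1/4$, so
$$x\le x/2+2A_2x\sqrt{\kappa m}.$$
Hence $A_2\ge1/(4\sqrt{\kappa m})\ge c/(A_1\sqrt\kappa)$. ∎

## B Technical Lemmas

**Lemma 1 (Vector Bernstein Inequality [15]).** Let $X_i$ be independent mean-zero random vectors with $\|X_i\|\le a$ and $\sum_i\mathbb E\|X_i\|^2\le V$. With probability at least $1-2e^{-t}$,
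$$\Big\|\sum_iX_i\Big\|\le2(\sqrt{Vt}+at).$$
In particular, independent scalars in $[0,a]$ with total mean $\mu$ have sum at most $2\mu+3at$ with the same probability.

**Lemma 2 (Matrix Chernoff Inequality [16]).** Let $X_i$ be independent positive semidefinite $d\times d$ matrices of norm at most $a$, with $\sum_i\mathbb EX_i\succeq\mu I$. Then $\sum_iX_i\succeq\mu I/2$ with probability at least $1-de^{-\mu/(8a)}$.

**Lemma 3 (Elliptic Potential [17]).** Let $V_0\succeq4I$ and $V_j=V_{j-1}+z_jz_j^\top$, where $\|z_j\|\le2$. Then
$$\sum_{j=1}^N\|z_j\|^2_{V_{j-1}^{-1}}\le2\log\frac{\det V_N}{\det V_0}\le2d\log(1+N/d).$$

**Lemma 4 (Moment Matching).** Let $k\ge1$, and let $p,p'$ lie in a closed interval $J$ of length $D$. There are finitely supported nonnegative measures $\nu,\nu'$ on $J$, of common mass at most $k^2|p-p'|/D$, such that $\delta_p+\nu$ and $\delta_{p'}+\nu'$ agree on all polynomials of degree at most $k$.

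**Proof.** Give these polynomials the supremum norm on $J$. The Markov brothers' inequality states that $\|P'\|_\infty\le2k^2\|P\|_\infty/D$. So the functional $P\mapsto P(p')-P(p)$ has norm at most $2k^2|p-p'|/D$.

The unit ball of the finite-dimensional dual space is the convex hull of the signed point evaluations. The functional is therefore integration against a finitely supported signed measure $\nu-\nu'$, where the masses of $\nu$ and $\nu'$ sum to at most that norm. Taking $P=1$ shows that the two masses are equal. ∎
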